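# Tracking Without Acceleration: The Sharp Worst-Case Rate of Mirror Descent for Mean Field Control

Claude

*Autonomous unpublished manuscript*

## Abstract

MD-MFC is a mirror descent algorithm that steers the consumption of a large population of electrical devices towards a target. For quadratic tracking, the best known bound on its optimality gap after $K$ iterations that holds for all targets is $O(1/K)$. We prove that, for any fixed device model, the gap of the last iterate is $O(\log^2K/K^2)$, uniformly over all targets, attainable or not. No momentum is used, and the logarithms cannot be removed. More generally, take any sufficiently smooth, strongly convex cost of the consumption plus an arbitrary linear cost. The consumption then converges at rate $O(\log K/K)$, where the classical rate is $O(1/\sqrt K)$. The constant involves no action gap, no complementarity margin and no distance to the boundary. We deduce uniform guarantees on the number of switches and on exploitability. We also show that the averaged prices of proportional response in Fisher markets converge at rate $O(\log K/K)$, with a polynomial constant.

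## 1 Introduction

Water heaters and similar appliances can help balance a power grid if their total consumption can be made to follow a signal. The devices change little over time, whereas targets and tariffs change every day. The most useful targets lie near the limit of what the devices can do, and some lie beyond it. An operator therefore needs one guarantee that covers every objective.

Marin Moreno, Brégère, Gaillard and Oudjane [1] cast this task as a mean field control (MFC) problem. They introduced MD-MFC, a mirror descent whose steps are computed by dynamic programming, and proved a gap of order $K^{-1/2}$. They suggested that acceleration should give $K^{-2}$. Yet in their Figure 6 the algorithm already follows a line of slope about $-2$ without it. We show that this order is, up to logarithms, a worst-case guarantee.

**Contributions.** Section 2 describes the problem, and Subsection 2.3 discusses earlier work. The main result is Theorem 3.3, which gives the uniform rates announced above. Its proof has two parts. First, the cumulative price error of MD-MFC grows only logarithmically. Second, the consumption error cannot keep circling around zero, so a bound on its sum yields a bound on its last term. Both parts use a sign property of the Hessian of the soft value function, valid uniformly over policies (Lemma 3.2). Section 4 proves that the rates are sharp, and Section 5 lists what remains open.

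## 2 Setting and model

We write $|\cdot|$ for the Euclidean norm and for the cardinality of a set.

### 2.1 Controlled dynamics

A device follows a Markov decision process with horizon $N$, finite state and action spaces $\mathcal X$ and $\mathcal A$, kernels $p_n$, and a fixed initial law. A *node* is a couple $s=(n,x)$ that some policy reaches with positive probability. Let $I$ be the set of *pairs* $i=(s,a)$.

A policy $\pi$ induces a state-action distribution sequence $\mu^\pi\in\mathbb R^I$. These sequences form a polytope $\mathcal M$, defined by nonnegativity and the linear flow equations [1, Proposition 3.1]. We write $\pi(i)=\pi(a|s)$ and call $\pi$ *positive* if all its entries are.

Each pair has a feature $\varphi(i)\in\mathbb R^d$. The *consumption profile* of $\mu$ is
$$\Phi\mu:=\sum_i\mu(i)\varphi(i).$$
Let $\mathcal Y=\Phi\mathcal M$, and let $E$ be the linear space parallel to $\mathcal Y$. Let $D\ge1$ bound the diameter of the set of sums $\sum_n\varphi(i_n)$ over possible trajectories. By the *model* we mean the process together with $\Phi$.

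For the water heaters of [1], $\varphi(n,x,a)$ is the $n$-th basis vector of $\mathbb R^N$ if the heater is ON, and zero otherwise. One can take $D=\sqrt N$.

### 2.2 Optimisation problem

Fix $0<\alpha\le\beta$ and $L\ge0$. We study
$$\min_{\mu\in\mathcal M}F(\mu),\qquad F(\mu):=g(\Phi\mu)+\langle c,\mu\rangle. \tag{1}$$
The objective is *admissible* if $g$ is $C^2$ near $\mathcal Y$ and its Hessian on $\mathcal Y$ is $L$-Lipschitz with spectrum in $[\alpha,\beta]$. We assume no bound on $\nabla g$ or on $c\in\mathbb R^I$. The vector $c$ can represent tariffs, discomfort or switching penalties.

The *tracking problem* of [1] is the case
$$F(\mu)=|\Phi\mu-\gamma|^2,\qquad\gamma\in\mathbb R^d, \tag{2}$$
with $\alpha=\beta=2$ and $L=0$. Minimisers $\mu^*$ of (1) need not be unique, but they all have the same profile $y^*$.

Define $\Gamma(\mu^\pi,\mu^{\pi'}):=\sum_i\mu^\pi(i)\log(\pi(i)/\pi'(i))$. This is the relative entropy between the two laws of trajectories [1, Lemma B.1]. Starting from a positive policy $\pi^0$, MD-MFC computes
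$$\mu^{k+1}=\operatorname*{arg\,min}_{\mu\in\mathcal M}\big\{\tau\langle\nabla F(\mu^k),\mu\rangle+\Gamma(\mu,\mu^k)\big\}.$$
We take a constant step $0<\tau\le4/(\beta D^2)$ and set
$$y_k=\Phi\mu^k,\qquad e_k=y_k-y^*,\qquad\pi_{\min}=\min_i\pi^0(i),\qquad\ell=N\log(1/\pi_{\min}).$$
Note that $\Gamma(\mu,\mu^0)\le\ell$ on $\mathcal M$.

### 2.3 Literature discussion

**Load control and mean field learning.** The divergence $\Gamma$ appears in [2], and MD-MFC is developed in [1, 3]. Relative smoothness [4, 5, 6] gives a gap of $O(1/K)$, hence $|e_K|=O(K^{-1/2})$, uniformly over admissible objectives.

The closest work is by Guillou et al. [7]. They prove an $O(1/K)$ rate in norm for Mirror-Prox with the divergence $\Gamma$, and identify the selected equilibrium. They cover strongly monotone games without a potential, which we do not. Their constant depends on the game, and contains inverse powers of the smallest positive entry of the limit. Their bound therefore degenerates as the solution approaches a face of $\mathcal M$. The local rates of Azizian et al. [8] also depend on the solution.

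Other algorithms have fast uniform rates, for example accelerated mirror descent [9] and away-step Frank–Wolfe [10]. Our subject is the unmodified multiplicative dynamics.

**Entropy maximisation and scaling.** For an attainable target, MD-MFC on (2) is gradient descent on the dual of an entropy maximisation problem. Straszak and Vishnoi [11] showed that duals of this type have $\varepsilon$-solutions of norm $O(\log(1/\varepsilon))$. Wang [12, 13] proved rates $O(\log K/K)$ and $O(1/K)$ for Sinkhorn's algorithm when the marginals are attainable. Our bound (9) is in the spirit of [11]. The new difficulty is that unattainable targets and linear costs create a permanent drift, which can act on many time scales.

**Origins of the tools.** The constant $\chi$ below is an analogue, for decision processes, of the Dikin–Stewart–Todd bound on weighted projections [14]. Proposition 3.5 was inspired by the perceptron cycling theorem [15] and by Meshulam's theorem on products of affine projections [16].

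## 3 Main results: uniform rates

### 3.1 The algorithm as a price feedback

From now on, derivatives of $g$ are those of its restriction to the affine hull of $\mathcal Y$, so $\nabla g\in E$. This does not change the iterates. For a cost $u\in\mathbb R^I$, define the response
$$\mu[u]:=\operatorname*{arg\,min}_{\mu\in\mathcal M}\{\langle u,\mu\rangle+\Gamma(\mu,\mu^0)\}.$$
Let $A^\pi_u=Q^\pi_u-V^\pi_u$ be the usual advantage function of $\pi$ for the cost $u$. Define the symmetric matrix $H_\pi$ by
$$\langle u,H_\pi v\rangle:=\sum_i\mu^\pi(i)A^\pi_u(i)A^\pi_v(i).$$
Let $\mathcal H$ be the convex hull of the $H_\pi$ over positive policies.

Let $\Delta$ be the optimal advantage function for the cost $\nabla F(\mu^*)$. It is nonnegative and vanishes for at least one action at each node. It satisfies $\langle\Delta,\mu\rangle=\langle\nabla F(\mu^*),\mu-\mu^*\rangle$ on $\mathcal M$, so it also vanishes on the support of every minimiser. Moreover,
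$$\tfrac\alpha2|\Phi\mu-y^*|^2\le F(\mu)-F(\mu^*)-\langle\Delta,\mu\rangle\le\tfrac\beta2|\Phi\mu-y^*|^2. \tag{3}$$

Put $B=\nabla^2g(y^*)$. The *cumulative price error* is defined by $\lambda_0=0$ and
$$\lambda_{k+1}-\lambda_k=\tau\big(\nabla g(y_k)-\nabla g(y^*)\big)=\tau(Be_k+q_k),\qquad|q_k|\le\tfrac L2|e_k|^2. \tag{4}$$

The following standard facts are proved in Appendix A.1. We write $\mathbf 1_i$ for the basis vectors of $\mathbb R^I$.

**Lemma 3.1.**

(a) The difference $\Gamma(\mu,\mu[u])-\Gamma(\mu,\mu^0)-\langle u,\mu\rangle$ is constant on $\mathcal M$, and $\mu^k=\mu[k\tau\Delta+\Phi^\top\lambda_k]$.

(b) The map $u\mapsto\mu[u]$ is smooth with derivative $-H_\pi$, where $\pi$ is the policy of $\mu[u]$. For $H\in\mathcal H$, the matrix $\Phi H\Phi^\top$ is positive definite on $E$ with norm at most $D^2/4$, and $\langle u,Hu\rangle\le N^2\|u\|_\infty^2$. Also $|\Phi H_\pi\mathbf 1_i|\le2ND\,\mu^\pi(i)$.

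(c) For $t\ge0$, the policy $\pi$ of $\mu[t\Delta+\Phi^\top\lambda]$ satisfies $\mu^\pi(i)\le\pi(i)\le\exp(-t\Delta(i)+D|\lambda|+\ell)$.

(d) $F(\mu^k)-F(\mu^*)\le\ell/(\tau k)$ for $k\ge1$, and $\tau\sum_{k\ge0}|e_k|^2\le(4+2\ell)/\alpha$.

### 3.2 Two constants of the model

The matrices $H_\pi$ degenerate near the boundary of $\mathcal M$. The next lemma gives a property that survives this degeneration.

**Lemma 3.2.** For each $p\in E$ there is $r(p)>0$ such that
$$\langle p,\Phi H(\Phi^\top p'+u)\rangle\ge\tfrac12\langle p,\Phi H\Phi^\top p\rangle$$
for all $H\in\mathcal H$, all $p'\in E$ with $|p'-p|\le r(p)$, and all $u$ with $\|u\|_\infty\le r(p)$. Consequently there is $\chi\ge1$, depending only on the model, such that
$$|(\Phi H\Phi^\top)^{-1}\Phi Hu|\le\chi\|u\|_\infty\qquad(H\in\mathcal H,\ u\in\mathbb R^I), \tag{5}$$
where the inverse is taken on $E$.

*Proof.* See Appendix A.2. ∎

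The second constant comes from Hoffman's lemma [17]. It states that the distance to the solution set of a feasible linear system is at most a constant times the violation, and that the constant depends only on the matrix.

Given $\mu,\mu'\in\mathcal M$, apply it to the flow equations together with $\Phi\nu=\Phi\mu'$ and $\min(\mu,\mu')\le\nu\le\max(\mu,\mu')$. This system is satisfied by $\mu'$. We obtain $\kappa\ge1$, depending only on the model, with the following property.

**(H)** For all $\mu,\mu'\in\mathcal M$ there is $\nu\in\mathcal M$, coordinatewise between $\mu$ and $\mu'$, with $\Phi\nu=\Phi\mu'$ and $\|\nu-\mu\|_1\le\kappa|\Phi\mu-\Phi\mu'|$.

### 3.3 Convergence of the algorithm

**Theorem 3.3.** There is a constant $C$, depending only on the model and on $\alpha,\beta,L$, with the following properties. Consider any admissible objective, any positive $\pi^0$, any $0<\tau\le4/(\beta D^2)$, and any $K\ge2$ with $T:=\tau K\ge2$.

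(i) The last iterate satisfies
$$|y_K-y^*|\le C\,\frac{\log(T/\pi_{\min})}{T}.$$

(ii) If $c=0$, then
$$F(\mu^K)-F(\mu^*)\le C\,\frac{\log^2(T/\pi_{\min})}{T^2}.$$

(iii) For the tracking problem (2), both bounds hold for every $\gamma\in\mathbb R^d$, with $C$ at most a universal polynomial in $|I|,D,\kappa,\chi$.

*Proof.* We use two propositions, proved in Appendices B.1 and B.2. The first bounds the cumulative price error, for which Lemma 3.1(d) gives only $O(\sqrt T)$.

**Proposition 3.4.** Let
$$R:=20\sqrt{\beta/\alpha}\,\Big(|I|\chi(D\kappa+N)+\beta\kappa+\frac{LN}{\alpha}\Big)\log\frac{\mathrm e|I|DT}{\pi_{\min}}.$$
Then $|\lambda_k|\le R$ for all $k\le K$. Moreover, the average $\bar\mu=\frac1K\sum_{k<K}\mu^k\in\mathcal M$ satisfies $|\Phi\bar\mu-y^*|\le2R/(\alpha T)$.

The second converts a bound on sums into a bound on the last term. Its matrices and perturbations may be chosen by an adversary.

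**Proposition 3.5.** Let $B$ be symmetric on $E$ with spectrum in $[\alpha,\beta]$, and let $m\ge1$. Suppose that $x_0,\dots,x_m\in E$ satisfy
$$x_{k+1}=x_k-\tau\Phi H_k(\Phi^\top Bx_k+u_k),\qquad H_k\in\mathcal H,\quad\|u_k\|_\infty\le\delta.$$
Suppose also that $|\tau\sum_{k=j}^{j'}x_k|\le S$ whenever $0\le j\le j'<m$. Then
$$|x_m|\le C_1\Big(\delta+\frac S{\tau m}\Big),$$
where $C_1$ depends only on the model, $\alpha$ and $\beta$.

*Separating small and large costs.* Put
$$\delta:=\frac2T\big(DR+\ell+\log(2|I|T^4)\big),\qquad J:=\{i:\Delta(i)\le\delta\},\qquad K_0:=\lceil K/2\rceil.$$
In this proof, implied constants depend only on the model and on $\alpha,\beta,L$. Thus $\delta=O(\log(T/\pi_{\min})/T)$.

For $K_0\le k<K$, consider the segment joining the cumulative costs $k\tau\Delta+\Phi^\top\lambda_k$ and $(k+1)\tau\Delta+\Phi^\top\lambda_{k+1}$. Its points have the form $t\Delta+\Phi^\top\lambda$ with $t\ge T/2$ and $|\lambda|\le R$. The function $x\mapsto x\mathrm e^{-Tx/2}$ decreases on $[\delta,\infty)$. By Lemma 3.1(c), every policy along the segment therefore satisfies
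$$\pi(i)\le\frac1{2|I|T^4},\qquad\Delta(i)\pi(i)\le\frac\delta{2|I|T^4}\qquad(i\notin J). \tag{6}$$

*Proof of (i).* Let $\Delta_J$ equal $\Delta$ on $J$ and zero elsewhere. Integrating Lemma 3.1(b) along the segment gives $H_k\in\mathcal H$ with
$$e_{k+1}=e_k-\tau\Phi H_k\big(\Phi^\top(Be_k+q_k)+\Delta_J\big)+\omega_k.$$
The term $\omega_k$ comes from the pairs outside $J$. By (6) and Lemma 3.1(b), $|\omega_k|\le\tau ND\delta/T^4$.

Set $w_k=\sum_{K_0\le j<k}\omega_j$, so that $|w_k|\le ND\delta$. The sequence $x_k=e_k-w_k$ satisfies the recursion of Proposition 3.5 with
$$u_k=\Phi^\top(Bw_k+q_k)+\Delta_J.$$
By (3), (4) and Lemma 3.1(d), $|q_k|\le2L\ell/(\alpha T)\le L\delta/\alpha$. Hence $\|u_k\|_\infty=O(\delta)$. By (4) and Proposition 3.4,
$$\tau\sum_{k=j}^{j'}x_k=B^{-1}\Big(\lambda_{j'+1}-\lambda_j-\tau\sum_{k=j}^{j'}q_k\Big)-\tau\sum_{k=j}^{j'}w_k=O(T\delta).$$
Proposition 3.5 with $m=\lfloor K/2\rfloor\ge K/3$ gives $|x_K|=O(\delta)$, and so $|e_K|=O(\delta)$.

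*Proof of (ii).* Apply (H) to $\mu^K$ and $\mu^*$. Since $c=0$, the resulting $\nu$ is a minimiser, so it vanishes where $\Delta>0$. The mass of $\mu^K$ on $\{\Delta>0\}$ is thus at most $\kappa|e_K|$. Together with (6), this gives
$$\langle\Delta,\mu^K\rangle\le\delta\kappa|e_K|+\delta/T^4. \tag{7}$$
Now use (3) and (i).

Part (iii) is proved in Appendix B.3. ∎

For $M$ independent heaters, the expected tracking cost exceeds (2) by at most $N/(4M)$. The optimisation error thus reaches the order $1/M$ of this sampling term after $O(\sqrt M\log M)$ iterations. The classical bound requires $O(M)$.

**Initialisation and switches.** It was observed in [1] that starting near the nominal policy reduces the number of switches. Mirror methods are known to select a Bregman projection of their starting point in the limit [7, 18]. Theorem 3.3 gives a uniform statement at finite $K$.

**Corollary 3.6.** In the setting of Theorem 3.3, and after enlarging $C$, every minimiser $\mu^*$ satisfies
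$$\Gamma(\mu^K,\mu^0)\le\Gamma(\mu^*,\mu^0)+C\log^2(T/\pi_{\min})/T.$$
Suppose further that there are two actions, and that $\pi^0$ overrides the nominal action with probability $\zeta<1/2$ at each node. Let $\mathrm{Sw}(\mu)$ be the expected number of overrides, that is, of commanded switches. Then
$$\mathrm{Sw}(\mu^K)\le\min_{\mu^*}\mathrm{Sw}(\mu^*)+\frac{N\log2+C\log^2(T/\zeta)/T}{\log((1-\zeta)/\zeta)}.$$

*Proof.* The measure $\mu^K$ minimises $\langle T\Delta+\Phi^\top\lambda_K,\cdot\rangle+\Gamma(\cdot,\mu^0)$. Comparing it with $\mu^*$ gives $\Gamma(\mu^K,\mu^0)\le\Gamma(\mu^*,\mu^0)+|\lambda_K||e_K|$, which proves the first claim. For the second, write
$$\Gamma(\mu,\mu^0)=\mathrm{Sw}(\mu)\log\frac{1-\zeta}\zeta-N\log(1-\zeta)+\sum_i\mu(i)\log\pi(i),$$
and note that the last sum lies in $[-N\log2,0]$. ∎

Choosing $\zeta=1/T$ keeps the rate $\log T/T$ and makes the excess number of commanded switches tend to zero, uniformly over objectives.

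### 3.4 Potential games

Problem (1) is equivalent to the mean field game with cost $\nabla F$ [1, Appendix E]. By (3) and Lemma 3.1(d), the exploitability of the last iterate satisfies
$$\max_{\nu\in\mathcal M}\langle\nabla F(\mu^K),\mu^K-\nu\rangle\le\langle\Delta,\mu^K\rangle+\beta D|e_K|\le\frac\ell T+\beta D|e_K|.$$
It is therefore $O(\log K/K)$, uniformly over admissible games.

The method also applies to a classical potential game in which $\kappa$ and $\chi$ are polynomially bounded. In a *linear Fisher market*, buyers $x\in\mathcal X$ have positive budgets of total mass one, and valuations $v(x,a)>0$ for goods $a\in\mathcal A$. Spending $\mu(x,a)$ sets the prices $y(a)=\sum_x\mu(x,a)$. At equilibrium, each buyer spends only on goods that maximise $v(x,a)/y^*(a)$.

Under *proportional response* [19], each buyer divides the next budget in proportion to $\mu^k(x,a)v(x,a)/y_k(a)$. This is mirror descent [4], and it coincides with MD-MFC for $N=1$, $\tau=1$, $g(y)=\sum_ay(a)\log y(a)$ and $c=-\log v$. The analysis of [4] gives a price error of order $K^{-1/2}$.

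**Theorem 3.7.** Start proportional response from equal splits, and let $y^*_{\min}$ be the smallest equilibrium price. There is an absolute constant $C_2$ such that, for every $K\ge1$ and every good $a$,
$$\Big|\frac1K\sum_{k<K}\log\frac{y_k(a)}{y^*(a)}\Big|\le\frac{C_2|\mathcal X||\mathcal A|^4}{K}\log\frac{2|\mathcal X||\mathcal A|K}{y^*_{\min}}.$$

*Proof.* See Appendix C. ∎

## 4 Examples: sharpness of the rates

All examples have one node and a uniform initial policy. An action can be read as the choice of a consumption programme.

**Proposition 4.1.** Consider three actions with features $(0,0)$, $(1,0)$ and $(2,1)$. For all $\tau$ and $K$ with $T=\tau K\ge2$, there is an attainable target for which MD-MFC on (2) satisfies
$$|y_K-y^*|>\frac{\log T}{8T},\qquad F(\mu^K)-F(\mu^*)>\frac{\log^2T}{64T^2}.$$

*Proof.* Take $\varepsilon=\log T/(4T)<1/6$ and $\gamma=y^*=\varepsilon(2,1)$. Write $\mu^K=(b_0,b_1,b_2)$ and $\lambda_K=(l_1,l_2)$. Then $\mu^K$ is proportional to $(1,\mathrm e^{-l_1},\mathrm e^{-2l_1-l_2})$. The second coordinate of each $e_k$ is at least $-\varepsilon$, so $l_2\ge-2\varepsilon T$. Hence
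$$b_0b_2=b_1^2\mathrm e^{-l_2}\le b_1^2\sqrt T.$$
Suppose that $|e_K|\le\varepsilon/2$. Then $\varepsilon/2\le b_2\le3\varepsilon/2$ and $b_1=\langle e_K,(1,-2)\rangle\le\sqrt5\,\varepsilon/2$, so $b_0\ge1/2$. It follows that
$$1\le5\varepsilon\sqrt T=\frac{5\log T}{4\sqrt T}\le\frac5{2\mathrm e}<1,$$
a contradiction. The second claim follows because the gap equals $|e_K|^2$. ∎

**The constant must depend on the model.** Take two actions with features $0$ and $T^{-1/2}$, and the target $\gamma=0$. The log-odds of the second action fall by at most $1$ during the first $K$ steps. Hence $|e_K|\ge1/(4\sqrt T)$.

**Part (ii) fails for arbitrary linear costs.** Take two actions with the same feature, and $c=(0,1/T)$. The gap at step $K$ is $1/((1+\mathrm e)T)$.

Table 1 summarises the comparison.

| Analysis | Algorithm | Error $\lvert y_K-y^*\rvert$ | Uniform over admissible objectives |
|---|---|---|---|
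| [1], best iterate | MD-MFC | $K^{-1/4}$ | if gradients are bounded |
| [4, 5, 6] | MD-MFC | $K^{-1/2}$ | yes |
| [7] | Mirror-Prox | $K^{-1}$ | no |
| Theorem 3.3 | MD-MFC | $K^{-1}\log K$, sharp | yes |

*Table 1: Rates for a fixed model.*

## 5 Future work

The constants are polynomial in $\kappa$ and $\chi$ for the averaged iterate, and for the last iterate of the tracking problem. For the last iterate of a general objective, the constant comes from compactness and is not explicit. We have not estimated $\kappa$ and $\chi$ for the water heater model, where they may be large. We also do not know whether a uniform rate holds for monotone games without a potential, or for objectives whose Hessian is not continuous.

## A Missing proofs: the response map

For a function $h$ on nodes, extended by zero at time $N+1$, put
$$\partial h(n,x,a):=\sum_{x'}p_{n+1}(x'|x,a)h(n+1,x')-h(n,x).$$
Then $\langle\partial h,\cdot\rangle$ is constant on $\mathcal M$. We also have $A^\pi_{u+\partial h}=A^\pi_u$ and $A^\pi_u=u+\partial V^\pi_u$. Since $Q^\pi_u$ and $V^\pi_u$ are conditional expectations of sums of at most $N$ costs,
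$$\|A^\pi_u\|_\infty\le2N\|u\|_\infty,\qquad\sum_i\mu^\pi(i)|A^\pi_u(i)|\le2N\sum_i\mu^\pi(i)|u(i)|. \tag{8}$$
Two continuations from the same node have feature sums within distance $D$ of each other. Hence $\|A^\pi_{\Phi^\top z}\|_\infty\le D|z|$.

### A.1 Proof of Lemma 3.1

(a) Define backwards in time
$$Q(n,x,a)=u(n,x,a)+\sum_{x'}p_{n+1}(x'|x,a)V(n+1,x'),\qquad V(s)=-\log\sum_a\pi^0(a|s)\mathrm e^{-Q(s,a)}.$$
The policy $\pi=\pi^0\mathrm e^{V-Q}$ satisfies $\log(\pi^0/\pi)=u+\partial V$. Hence $\Gamma(\mu,\mu^\pi)-\Gamma(\mu,\mu^0)-\langle u,\mu\rangle$ is constant on $\mathcal M$, and $\mu[u]=\mu^\pi$. By induction, $\mu^k=\mu[\tau\sum_{j<k}\nabla F(\mu^j)]$. This is the stated formula, because $\Delta-\nabla F(\mu^*)$ has the form $\partial h$.

(b) The derivatives of $Q$ and $V$ in a direction $v$ solve the policy evaluation equations for the cost $v$. So the derivative of $\log\pi$ is $-A^\pi_v$. The policy gradient formula
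$$d\langle w,\mu^\pi\rangle=\sum_i\mu^\pi(i)A^\pi_w(i)\,d\log\pi(i)$$
then shows that the derivative of $\mu[\cdot]$ is $-H_\pi$. Every positive policy arises as a response, so $\Phi H$ takes values in $E$ for all $H\in\mathcal H$.

Along a trajectory, the variables $A^\pi_u(i_n)$ are among the increments of the Doob martingale of $\sum_nu(i_n)$. Thus $\langle u,H_\pi u\rangle\le\operatorname{Var}_\pi(\sum_nu(i_n))$, which gives both upper bounds.

If $\pi$ is positive and $\langle z,\Phi H_\pi\Phi^\top z\rangle=0$, then $A^\pi_{\Phi^\top z}=0$. In that case $\langle z,\Phi\,\cdot\rangle$ is constant on $\mathcal M$, so $z\perp E$. These properties pass to convex combinations. Finally, (8) gives $|\langle z,\Phi H_\pi\mathbf 1_i\rangle|\le D|z|\cdot2N\mu^\pi(i)$.

(c) The value $V(s)$ is the minimal expected cost plus relative entropy from $s$. Let $b$ be the least value of $\langle\lambda,\sum\varphi\rangle$ over continuations from $s$. A deterministic policy that uses only pairs with $\Delta=0$ shows that $V(s)\le b+D|\lambda|+\ell$. Since $\Delta\ge0$, we also have $Q(s,a)\ge t\Delta(s,a)+b$. Now use $\pi\le\mathrm e^{V-Q}$.

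(d) Pinsker's inequality on trajectories gives $|\Phi\mu'-\Phi\mu|^2\le\frac{D^2}2\Gamma(\mu',\mu)$. By the choice of $\tau$,
$$F(\mu')\le F(\mu)+\langle\nabla F(\mu),\mu'-\mu\rangle+\Gamma(\mu',\mu)/\tau.$$
Part (a) gives the identity
$$\tau\langle\nabla F(\mu^k),\mu^{k+1}-\mu\rangle=\Gamma(\mu,\mu^k)-\Gamma(\mu,\mu^{k+1})-\Gamma(\mu^{k+1},\mu^k).$$
By convexity, $\tau(F(\mu^{k+1})-F(\mu))\le\Gamma(\mu,\mu^k)-\Gamma(\mu,\mu^{k+1})$ for all $\mu\in\mathcal M$. Taking $\mu=\mu^k$ shows that $F(\mu^k)$ is nonincreasing. Taking $\mu=\mu^*$ gives $\tau\sum_{k\ge1}(F(\mu^k)-F(\mu^*))\le\ell$. We conclude with (3) and $\tau|e_0|^2\le\tau D^2\le4/\alpha$. ∎

### A.2 Proof of Lemma 3.2

Let $v=\Phi^\top p$. Call a set $U\subseteq I$ *removable* if $v+\partial h$ vanishes on $U$ for some $h$. Fix one such $h_U$ for each removable set, and let $b$ bound all the norms $\|v+\partial h_U\|_\infty$.

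If $U$ is not removable, then $\inf_h\max_{i\in U}|(v+\partial h)(i)|$ is positive, since it is the distance from a point to a subspace that does not contain it. There are finitely many sets $U$, so these distances have a common lower bound $\sigma>0$.

Fix $\pi$, and let $U=\{i:|A^\pi_v(i)|<\sigma\}$. Since $A^\pi_v$ has the form $v+\partial h$, the set $U$ is removable. Applying (8) to $v+\partial h_U$ gives
$$\sum_i\mu^\pi(i)|A^\pi_v(i)|\le2Nb\sum_{i\notin U}\mu^\pi(i)\le\frac{2Nb}{\sigma^2}\langle v,H_\pi v\rangle.$$
By the first bound in (8), every $w\in\mathbb R^I$ therefore satisfies
$$|\langle v,H_\pi w\rangle|\le\frac{4N^2b}{\sigma^2}\|w\|_\infty\langle v,H_\pi v\rangle.$$
The numbers $b$ and $\sigma$ do not depend on $\pi$, so the inequality extends to $\mathcal H$. The first claim follows by taking $w=\Phi^\top(p'-p)+u$ and $r(p)$ small enough.

For (5), cover the unit sphere of $E$ by finitely many balls with unit centres $p_j$ and radii $r(p_j)$. Let $\chi=\max(1,\max_j1/r(p_j))$. Suppose that $z\in E$ satisfies $\Phi H(\Phi^\top z-u)=0$ and $|z|>\chi\|u\|_\infty$. Divide by $|z|$ and apply the first claim at a centre $p_j$ whose ball contains $z/|z|$. We get $0\ge\frac12\langle p_j,\Phi H\Phi^\top p_j\rangle>0$, a contradiction. ∎

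## B Missing proofs: the convergence rate

### B.1 Proof of Proposition 3.4

We first build a short path of prices that almost cancels the drift $t\Delta$. The construction does not use $g$. It uses only that $\Delta\ge0$ vanishes on the support of $\mu^*$ and at some action of each node.

**Lemma B.1.** Let $0<\varepsilon\le1$ and $\Lambda=\log(\mathrm e|I|D/(\varepsilon\pi_{\min}))$. There is a $C^1$ path $(z_t)_{t\ge0}$ in $E$ such that
$$\Phi\mu[t\Delta+\Phi^\top z_t]=y^*+\varepsilon z_t.$$
It satisfies $\varepsilon|z_t|^2\le\ell$, and
$$|z_t|\le5\kappa\Lambda, \tag{9}$$
$$\int_0^\infty|\dot z_t|\,dt\le|I|\chi(7D\kappa+N)\Lambda. \tag{10}$$

*Proof.* By Lemma 3.1(b), the map $z\mapsto\varepsilon z+y^*-\Phi\mu[t\Delta+\Phi^\top z]$ is the gradient of a smooth, $\varepsilon$-strongly convex function on $E$. It has a unique zero $z_t$, which is $C^1$ in $t$ by the implicit function theorem.

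Write $\nu_t=\mu[t\Delta+\Phi^\top z_t]$. Let $\nu\in\mathcal M$ satisfy $\Phi\nu=y^*$ and $\langle\Delta,\nu\rangle\le\langle\Delta,\nu_t\rangle$. The minimality of $\nu_t$ gives
$$\varepsilon|z_t|^2\le\Gamma(\nu,\mu^0)-\Gamma(\nu_t,\mu^0). \tag{11}$$
Taking $\nu=\mu^*$ yields $\varepsilon|z_t|^2\le\ell$.

*Proof of (9).* Take instead the $\nu$ given by (H) for $\nu_t$ and $\mu^*$. Where $\Delta>0$ we have $\mu^*=0$, hence $\nu\le\nu_t$. So (11) applies, and $\|\nu-\nu_t\|_1\le\kappa\varepsilon|z_t|$.

For $x,x'\in[0,1]$ and $0<\theta\le1$,
$$|x\log x-x'\log x'|\le|x-x'|\log(\mathrm e/\theta)+\theta.$$
This follows by integrating $|1+\log x|\le\log(\mathrm e/\theta)+\log_+(\theta/x)$. If $\rho$ denotes the node marginal of $\mu$, then
$$\Gamma(\mu,\mu^0)=\sum_i\mu(i)\log\mu(i)-\sum_s\rho(s)\log\rho(s)-\langle\mu,\log\pi^0\rangle.$$
With $\theta=\varepsilon/(2|I|)$, inequality (11) becomes
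$$|z_t|^2\le\kappa|z_t|\big(2\log(2\mathrm e|I|/\varepsilon)+\log(1/\pi_{\min})\big)+1\le4\kappa\Lambda|z_t|+1.$$
This proves (9).

*Proof of (10).* Let $H$ be the matrix $H_\pi$ of the policy of $\nu_t$. Differentiating the defining equation gives
$$\dot z_t=-\sum_i\Delta(i)\,(\varepsilon\,\mathrm{Id}+\Phi H\Phi^\top)^{-1}\Phi H\mathbf 1_i.$$
The vector multiplying $\Delta(i)$ has norm at most $\chi$, by (5). It also has norm at most $2ND\nu_t(i)/\varepsilon$, by Lemma 3.1(b).

Put $b=5D\kappa\Lambda+\ell+\log(2ND/\varepsilon)$. By Lemma 3.1(c) and (9),
$$|\dot z_t|\le\chi\sum_i\Delta(i)\min\big(1,\mathrm e^{\,b-t\Delta(i)}\big).$$
Each term of the sum has integral at most $b+1$, whatever the value of $\Delta(i)$. Since $N\le|I|$, we have $b+1\le(7D\kappa+N)\Lambda$. ∎

We now prove the proposition. Take $\varepsilon=1/T$, and let $\|\lambda\|_*^2=\langle\lambda,B^{-1}\lambda\rangle$ on $E$. Consider
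$$P_k(\lambda)=\lambda+\tau B\big(\Phi\mu[k\tau\Delta+\Phi^\top\lambda]-y^*\big).$$
Its derivative $\mathrm{Id}-\tau B\Phi H\Phi^\top$ is self-adjoint for $\|\cdot\|_*$, with spectrum in $[0,1]$. So $P_k$ is nonexpansive in this norm.

We have $\lambda_{k+1}=P_k(\lambda_k)+\tau q_k$ and $P_k(z_{k\tau})=z_{k\tau}+\tau\varepsilon Bz_{k\tau}$. Therefore
$$\|\lambda_{k+1}-z_{(k+1)\tau}\|_*\le\|\lambda_k-z_{k\tau}\|_*+\tau\varepsilon\|Bz_{k\tau}\|_*+\tau\|q_k\|_*+\|z_{(k+1)\tau}-z_{k\tau}\|_*.$$
By (4) and Lemma 3.1(d), $\tau\sum_k|q_k|\le3LN\Lambda/\alpha$. Summing and using Lemma B.1, we obtain for $k\le K$
$$|\lambda_k|\le5\kappa\Lambda+\sqrt{\beta/\alpha}\,\Big(5\kappa+5\beta\kappa+\frac{3LN}\alpha+|I|\chi(7D\kappa+N)\Big)\Lambda\le R.$$
The bound for $\bar\mu$ follows from $TB(\Phi\bar\mu-y^*)=\lambda_K-\tau\sum_{k<K}q_k$. ∎

### B.2 Proof of Proposition 3.5

Write $\|x\|^2=\langle x,Bx\rangle$. The energy $\frac12\|x\|^2$ can increase slightly at every step, and these increases could accumulate. We replace it with a nearby convex function that never increases.

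**Step 1: the energy inequality.** Let $v=\Phi^\top Bx+u$, $\xi=-\tau\Phi Hv$ and $x^+=x+\xi$, where $H\in\mathcal H$. Lemma 3.1(b) and the bound on $\tau$ give $\|\xi\|^2\le\tau\langle v,Hv\rangle$. Also,
$$\langle Bx,\xi\rangle=-\tau\langle v-u,Hv\rangle\le-\tfrac34\tau\langle v,Hv\rangle+\tau\langle u,Hu\rangle.$$
Hence
$$\tfrac12\|x^+\|^2\le\tfrac12\|x\|^2-\tfrac14\|\xi\|^2+\tau N^2\|u\|_\infty^2. \tag{12}$$

**Step 2: the modified energy.** Shrink the radii of Lemma 3.2 so that $f(p):=r(p)^2/(32\beta)\le2^{-11}$ for all $p$. Define
$$W_p(x):=\langle p,x\rangle-\tfrac12\|p\|_*^2+f(p)=\tfrac12\|x\|^2+f(p)-\tfrac12\|p-Bx\|_*^2,$$
and $W(x):=\sup_{p\in E}W_p(x)$. The function $W$ is convex, and
$$0\le W(x)-\tfrac12\|x\|^2\le2^{-11}. \tag{13}$$

The function $p'\mapsto\sup_p\{f(p)-|p-p'|^2/(2\alpha)\}$ is positive and lower semicontinuous. On the ball $|p'|\le3\sqrt\beta$ it is therefore at least some $2f_0>0$, which does not depend on $B$. Thus $W(x)\ge\frac12\|x\|^2+2f_0$ whenever $\|x\|\le3$.

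Choose $\eta>0$ with $\eta^2\le32\beta f_0$ and $4N^2\eta^2/(\beta D^2)\le f_0$. We claim that
$$W(x^+)\le W(x)\qquad\text{if }\|x\|\le2\text{ and }\|u\|_\infty\le\eta. \tag{14}$$

By (12), $\|x^+\|\le3$. So the supremum defining $W(x^+)$ can be restricted to those $p$ with $f(p)-\frac12\|p-Bx^+\|_*^2\ge f_0$. Each such $p$ satisfies
$$f(p)\ge f_0,\qquad r(p)\ge\eta,\qquad|p-Bx^+|\le r(p)/4.$$
There are two cases.

- If $|B\xi|\le r(p)/2$, then $|Bx-p|\le r(p)$. Lemma 3.2 gives $\langle p,\xi\rangle\le0$, so $W_p(x^+)\le W_p(x)\le W(x)$.
- Otherwise $\frac14\|\xi\|^2\ge|B\xi|^2/(4\beta)\ge2f(p)$. By (12), $W_p(x^+)\le\frac12\|x\|^2-2f(p)+f_0+f(p)\le W(x)$.

This proves (14).

**Step 3: every large movement costs energy.** Choose $\sigma\in(0,1/16]$, independent of $B$, such that $\|a\|\le\sigma$ implies $\|\Phi^\top Ba\|_\infty\le\eta/2$. In this step, assume that $\delta\le\eta/2$ and $\|x_{j_0}\|\le1$.

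For $a\in E$ with $\|a\|\le\sigma$, the shifted sequence $x_k-a$ satisfies the same recursion with perturbations $u_k+\Phi^\top Ba$. By (13), (14) and induction, it stays in the ball of radius $2$, and $W(x_k-a)$ is nonincreasing for $k\ge j_0$. This includes $a=0$.

By (13), any subgradient $p$ of $W$ at $x$ satisfies $\langle p-Bx,w\rangle\le\frac12\|w\|^2+2^{-11}$ for all $w\in E$. Taking $\|w\|=1/32$ and rescaling gives $|\langle p-Bx,w\rangle|\le\|w\|/32$ for all $w$.

Let $j_0\le j\le k$ and $\|a\|=\sigma$. Subgradients at $x_k$ and at $x_j-a$ give
$$W(x_k)-\langle Bx_k,a\rangle-\frac\sigma{32}\le W(x_k-a)\le W(x_j-a)\le W(x_j)-\langle Bx_j,a\rangle+\sigma^2+\frac\sigma{32}.$$
Taking $a$ in the direction of $x_j-x_k$, we obtain
$$W(x_j)-W(x_k)\ge\sigma\big(\|x_j-x_k\|-\tfrac18\big). \tag{15}$$

**Step 4: halving the error.** We may assume $S>0$. Put $s_l=2^{-l}\sqrt\beta\,S/\tau$ and $b=8\lceil8/\sigma\rceil$. Suppose that
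$$\|x_{j_0}\|\le s_l,\qquad\delta\le\eta s_l/2,\qquad j_0+b2^l\le m.$$
We claim that $\|x_k\|\le s_{l+1}$ for all $k$ with $j_0+b2^l\le k\le m$.

The recursion is linear in $(x,u)$, so we can divide both by $s_l$ and apply Step 3. Split the $b2^l$ indices starting at $j_0$ into $\lceil8/\sigma\rceil$ blocks of length $8\cdot2^l$. By the hypothesis on partial sums, the average of the rescaled sequence over each block has norm at most $1/8$.

If the first point of a block has norm at least $3/8$, then some point of the block is at distance at least $1/4$ from it. By (15), $W$ then drops by at least $\sigma/8$ within that block. This cannot happen in every block, because $0\le W<1$ from $j_0$ on. So some block starts at a point of norm below $3/8$. By (13) and the monotonicity of $W$, all later points have norm at most $1/2$. This proves the claim.

**Step 5: conclusion.** One-term partial sums give $\|x_k\|\le s_0$ for $k<m$. Let $l$ be the first index for which $\delta>\eta s_l/2$ or $b(2^{l+1}-1)>m$. Then
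$$s_l\le\frac{2\delta}\eta+\frac{2b\sqrt\beta\,S}{\tau m}.$$
If $l\ge1$, applying Step 4 at the levels $0,\dots,l-1$ gives $\|x_m\|\le s_l$. If $l=0$, inequality (12) gives $\|x_m\|\le s_0+\sqrt{2\tau}\,N\delta$. In both cases the proposition follows. ∎

### B.3 Proof of Theorem 3.3(iii)

Here $B=2\,\mathrm{Id}$ and $q_k=0$. Keep $R$, $\delta$, $J$, $K_0$ and $m=\lfloor K/2\rfloor$ from the proof of the theorem. Let $\mathcal M_J$ be the set of $\mu\in\mathcal M$ supported on $J$. Each node has an action in $J$, so $\mathcal M_J$ is the polytope of a restricted decision process. Let $\mu_J[u]$ be the response computed over $\mathcal M_J$.

*On $\mathcal M_J$, the drift is a small price.* Put $p=2(y^*-\gamma)$. For $\mu,\mu'\in\mathcal M_J$, the point $\nu$ given by (H) lies in $\mathcal M_J$. Hence
$$|\langle p,\Phi\mu-\Phi\mu'\rangle|=|\langle\Delta,\mu-\nu\rangle|\le\kappa\delta|\Phi\mu-\Phi\mu'|.$$
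The projection $a$ of $p$ on the space parallel to $\Phi\mathcal M_J$ therefore satisfies $|a|\le\kappa\delta$. Moreover, $\langle\Delta-\Phi^\top a,\cdot\rangle$ is constant on $\mathcal M_J$. With $x_k=\lambda_k+k\tau a$, this gives
$$\mu_J[k\tau\Delta+\Phi^\top\lambda_k]=\mu_J[\Phi^\top x_k].$$

By Lemma 3.1(a), this measure minimises $\Gamma(\cdot,\mu^k)$ over $\mathcal M_J$. For $K_0\le k\le K$, condition the policy of $\mu^k$ on the actions in $J$. By (6), the resulting divergence is at most $T^{-4}$. Pinsker's inequality then yields
$$|\Phi\mu_J[\Phi^\top x_k]-y_k|\le D/T^2. \tag{16}$$

*Reduction to gradient descent.* Define
$$G(x)=\langle x,y^*-a/2\rangle-\min_{\mu\in\mathcal M_J}\{\langle x,\Phi\mu\rangle+\Gamma(\mu,\mu^0)\}.$$
This function is convex, and $\nabla G(x)=y^*-a/2-\Phi\mu_J[\Phi^\top x]$. The proof of Lemma 3.1(b) applies to the restricted process, so $\nabla G$ is $D^2/4$-Lipschitz. By (4) and (16), $x_{k+1}=x_k-2\tau\nabla G(x_k)$ up to an error of norm at most $2\tau D/T^2$.

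Let $w_0,\dots,w_m$ be exact gradient descent on $G$ from $w_0=x_{K_0}$, with step $h=2\tau\le4/D^2$. We use three textbook facts about such steps:

- the descent map is nonexpansive, so $|\nabla G(w_j)|$ is nonincreasing;
- $G(w_{j+1})\le G(w_j)-\frac h2|\nabla G(w_j)|^2$;
- $G(w_j)-G(w)\le|w_0-w|^2/(2hj)$ for every $w$ and every $j\ge1$.

The first gives $|w_m-x_K|\le D/T$. Combining all three, with $j=\lfloor m/2\rfloor$ and $w=w_m$, gives
$$|\nabla G(w_m)|\le\frac{3|w_m-w_0|}{hm}.$$
For $m=1$ this follows from the first fact alone.

Finally, $|w_m-w_0|\le2R+T\kappa\delta+D/T$. Using (16) once more,
$$|e_K|\le|\nabla G(w_m)|+\frac{D^3}{4T}+\frac{\kappa\delta}2+\frac D{T^2}=O\Big(\frac{R+D^3}T+\kappa\delta\Big),$$
with an absolute implied constant. The definitions of $R$ and $\delta$ give a polynomial constant in (i). Inequalities (3) and (7) then give one in (ii). ∎

## C Fisher markets: proof of Theorem 3.7

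Write $m=|\mathcal A|$. Here $N=1$, $D=\sqrt2$, $|I|=m|\mathcal X|$ and $\pi_{\min}=1/m$. The space $E$ consists of the vectors with zero sum. Let $\mu^*$ be an equilibrium spending, and put
$$\Delta(x,a)=\log\frac{y^*(a)}{v(x,a)}-\min_{a'}\log\frac{y^*(a')}{v(x,a')}.$$
This $\Delta$ meets the requirements of Lemma B.1. The iterates are $\mu^k=\mu[k\Delta+\Phi^\top\lambda_k]$, with $\lambda_k=\sum_{j<k}\log(y_j/y^*)$.

*The constant $\kappa$.* The difference of two spendings $\mu',\mu$ is a flow on the bipartite graph of buyers and goods, with zero divergence at the buyers. Decompose it, respecting signs, into cycles and simple paths between goods. The paths carry total value $\frac12\|\Phi\mu'-\Phi\mu\|_1$, and each has fewer than $2m$ edges. Dropping the cycles proves (H) with $\kappa=m^{3/2}$.

*The constant $\chi$.* Suppose that $\Phi H(\Phi^\top z-u)=0$, with $z\in E$ and $\|u\|_\infty\le1$. Put $w=\Phi^\top z-u$, and let $\rho(x)$ be the budget of buyer $x$. For any set $U$ of goods,
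$$\sum_{a\in U}(\Phi H_\pi w)(a)=\sum_x\rho(x)\sum_{a\in U,\ a'\notin U}\pi(a|x)\pi(a'|x)\big(w(x,a)-w(x,a')\big).$$
Suppose the sorted entries of $z$ had a gap larger than $2$, and let $U$ be the set of goods above it. The sum would then be positive for every positive $\pi$, contradicting $\Phi Hw=0$. Hence $\|z\|_\infty\le2m$, and (5) holds with $\chi=2m^{3/2}$.

*Comparison with the path.* We have $\lambda_{k+1}=P_k(\lambda_k)$, where $P_k(\lambda)=\lambda+\log(\Phi\mu[k\Delta+\Phi^\top\lambda]/y^*)$. Explicitly,
$$P_k(\lambda)(a)=\log\sum_x\frac{\rho(x)\mathrm e^{-k\Delta(x,a)}}{\sum_{a'}\mathrm e^{-k\Delta(x,a')-\lambda(a')}}-\log y^*(a).$$
This map preserves the coordinatewise order and commutes with adding constants. It is therefore nonexpansive for $\|\cdot\|_\infty$.

Apply Lemma B.1 with $\varepsilon=(y^*_{\min})^2/(4K^2m)$. From $\varepsilon|z_k|^2\le\log m$ we get $\varepsilon|z_k|\le y^*_{\min}/(2K)$. Thus
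$$\|P_k(z_k)-z_k\|_\infty=\|\log(1+\varepsilon z_k/y^*)\|_\infty\le1/K.$$
Summing as in Appendix B.1 gives
$$\|\lambda_K\|_\infty\le|z_0|+|z_K|+1+\int_0^K|\dot z_t|\,dt=O(|\mathcal X|m^4\Lambda).$$
Here $\Lambda=O(\log(2|\mathcal X|mK/y^*_{\min}))$, and both implied constants are absolute. Dividing by $K$ completes the proof. ∎
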